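\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ucal}{\mathcal U}

\title{Group $\ell_p$ Optimization with Bounded Matrix Blocks:\\
Optimal-Order Relaxation Gap, Algorithms\\ and Cloud-RAN Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
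This paper studies global optimality for constrained problems with a group $\ell_p$ term, $0\le p<1$, in the objective or in a constraint. The variable $X$ has $K$ columns, its row blocks are bounded in Frobenius norm, and the loss and the other constraints depend on $AX$, where $A$ has $m$ rows. The Shapley--Folkman lemma bounds the gap between such a problem and its convex relaxation by the cost of $O(mK)$ blocks. We prove that the cost of $O(m)$ blocks suffices, whatever the number of columns and blocks, and that this order is optimal for each $p$. The proof is a deterministic rounding algorithm that preserves $AX$ and all the bounds exactly and uses polynomially many real arithmetic operations. A modified iteratively reweighted $\ell_1$ method attains the bound $m(\log_2K+9)$. For network power minimization in a cloud radio access network with $K$ users and individual power limits, rounding the solution of one second-order cone program gives a feasible design that exceeds the optimum by $O(K)$ times the largest link power, in place of the classical $O(K^2)$. Estimating the optimum within a sufficiently small multiple of $K$ link powers is NP-hard.
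\end{abstract}

\section{Introduction}

Nonconvex $\ell_p$ norms are used in constrained optimization to decide which of many resources should be switched on. Wang, Gao, Wang and Liu \cite{WGWL} derived Karush--Kuhn--Tucker (KKT) and sequential optimality conditions for such problems, and analyzed an iteratively reweighted $\ell_1$ method by means of them. These conditions are only necessary. They leave open how close to the global optimum one can get while satisfying the constraints. We answer this question, up to a constant factor, for a class of matrix problems that contains the first motivating example of \cite{WGWL}. Two members of the class follow.

\emph{Example 1} (Cloud radio access network, Cloud-RAN \cite{SZL,WGWL}). There are $K$ single-antenna users and $L$ remote radio heads (RRHs). RRH $l$ has $N_l$ antennas, a channel matrix $A_l\in\mathbb C^{K\times N_l}$ and a beamforming matrix $X_l\in\mathbb C^{N_l\times K}$. With $B=\sum_lA_lX_l$, the constraints are
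\begin{equation}\label{eq.cran}
\Big(\sum_{i\ne k}|B_{ki}|^2+\sigma_k^2\Big)^{1/2}\le\gamma_k^{-1/2}\,\Re B_{kk}\quad(k=1,\dots,K),\qquad \|X_l\|^2\le P_l\quad(l=1,\dots,L).
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm, $\sigma_k>0$ is a noise level, $\gamma_k>0$ is a target signal-to-interference-plus-noise ratio (SINR), and $P_l>0$ is a power limit. The goal is to minimize the network power
\begin{equation}\label{eq.power}
\mathrm{Pow}(X)=\sum_{l:\,X_l\ne0}\big(\rho_l+\|X_l\|^2/\eta_l\big),
\end{equation}
where $\rho_l>0$ is the power of the link to RRH $l$ and $\eta_l>0$ is its amplifier efficiency. In \cite{WGWL} this objective is replaced by a weighted sum of the numbers $\|X_l\|^p$.

\emph{Example 2} (Multichannel sparse coding). A dictionary $A$ with $m$ rows is used to represent $K$ signals, the columns of $B$. One minimizes $\|AX-B\|^2$ over the matrices whose rows satisfy $\sum_l\|X_l\|^p\le\theta$ and $\|X_l\|\le u_l$.

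In general, let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $A=[A_1,\dots,A_L]$ with $A_l\in\mathbb F^{m\times N_l}$, and let $X$ have row blocks $X_l\in\mathbb F^{N_l\times K}$. For $c_l>0$ and $0\le p<1$ put $\phi_p(X)=\sum_lc_l\|X_l\|^p$, with $0^0=0$. We consider the regularized problem
\begin{equation}\label{P1}\tag{$\mathscr P_1$}
\min\ f_0(AX)+\lambda\phi_p(X)\quad\text{s.t.}\quad AX\in\Omega;\quad\|X_l\|\le u_l,\ l=1,\dots,L,
\end{equation}
and the ball-constrained problem
\begin{equation}\label{P2}\tag{$\mathscr P_2$}
\min\ f_0(AX)\quad\text{s.t.}\quad\phi_p(X)\le\theta;\quad AX\in\Omega;\quad\|X_l\|\le u_l,\ l=1,\dots,L.
\end{equation}
Here $\lambda>0$, $0<u_l<\infty$ and $\Omega\subset\mathbb F^{m\times K}$. The \emph{relaxation} of either problem replaces $\phi_p$ by its convex envelope on the product of the balls,
\[
\check\phi_p(X)=\sum_lc_lu_l^{p-1}\|X_l\|.
\]
It is a convex program when $f_0$ and $\Omega$ are convex.

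\subsection{Literature review}

Linearly constrained $\ell_p$ minimization is NP-hard \cite{GJY}. The standard global estimate for separable problems comes from the Shapley--Folkman lemma \cite{Starr,AE}; see \cite{UB} for a constructive version and \cite{BT} for a refinement. It charges the nonconvexity of one block for each scalar coupling constraint. In our setting this means $O(mK)$ blocks, and $O(K^2)$ in Example 1. The related count $\min\{m^2,mK\}$ appears in the representer theorem of \cite{SPLN}. For Example 1, Shi, Zhang and Letaief \cite{SZL} proposed greedy, convex and reweighted methods and assessed their quality by simulation. We know of no earlier guarantee of order $K$ for that problem.

Without the individual bounds $\|X_l\|\le u_l$, column selection is well understood. Greedy removal \cite{dHM,AB} and volume sampling \cite{NST,DLM} give estimates that do not depend on $K$, but they control a sum of squared norms rather than every block. Linear-size sparsifiers \cite{BSS,RR} approximate a whole norm by $N$ reweighted terms with relative error $O(\sqrt{m/N})$. An additive error $O(m)$ on $N$ blocks requires the smaller relative error $O(m/N)$.

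We use several known ideas. Lemma~\ref{lem.coarse} is built on the removal step of \cite{dHM,AB}. Our initialization is the leverage-reducing reweighting of \cite{CLMMPS}. Moving in a subspace on which a potential has small curvature, and holding back slack that is released as the rounding proceeds, are techniques from discrepancy theory \cite{BLV,LWZ}. A related variational argument for spectral sparsification is given in \cite{Fri}. Reweighted $\ell_1$ minimization and gradual reduction of $p$ are found in \cite{CWB} and \cite{Cha}.

\subsection{Contributions}

Our main result is a rounding theorem (Theorem~\ref{thm.main}). Given $X$ with all $\|X_l\|\le1$, it constructs $Y$ such that
\[
AY=AX,\qquad\|Y_l\|\le1\ \text{ for all }l,\qquad\sum_{l:\,Y_l\ne0}c_l\le\sum_lc_l\|X_l\|+C_0\,m\max_lc_l,
\]
where $C_0$ is an absolute constant. Thus all $mK$ equations are preserved at the price that the Shapley--Folkman lemma charges for $O(m)$ equations. The new ingredient is a potential in which each block holds a reserve proportional to its leverage score. The reserves add up to $O(m)$, and they produce negative curvature however large the multipliers of the bounds become.

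It follows that the relaxation gap of \eqref{P1} is $O(m)\lambda\max_lc_lu_l^p$, and that relaxing \eqref{P2} costs at most $O(m)\max_lc_lu_l^p$ in the radius (Theorem~\ref{thm.gap}). No constraint qualification is needed. For each fixed $p$, the order $m$ cannot be improved (Proposition~\ref{prop.sharp}). For $K=1$ these estimates add nothing to the classical one. For $p>0$ they are informative only if the bounds $u_l$ are not much larger than the blocks of a solution.

The constant we obtain, $C_0=23000$, is large. We therefore also show that a reweighted $\ell_1$ method, modified to perturb one weight at a time and to lower $p$ in stages, attains the same conclusion with $\log_2K+9$ in place of $C_0$ (Theorem~\ref{thm.irl1}). The iteration bounds of both algorithms are polynomials of high degree, and we make no claim about practical speed.

Finally, for Example 1 we obtain the additive error $O(K)\max_l\rho_l$, together with a hardness result of the same order (Theorem~\ref{thm.cran}). This gives a constant-factor approximation when the SINR targets are bounded away from zero and the antenna numbers and the ratios of the link powers are bounded.

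\subsection{Notation and preliminary}

Matrix spaces are treated as real vector spaces with $\langle X,Y\rangle=\Re\tr(X^*Y)$, and dimensions of subspaces are real dimensions. We write $\Ncal(X)=\{l\mid X_l\ne0\}$ and $t_+=\max\{t,0\}$, and we assume $m,K\ge1$. For positive weights $b_l$, let $\|D\|_b^2=\sum_lb_l\|D_l\|^2$.

An algorithm runs in \emph{polynomial time} if it uses a number of exact real arithmetic operations, comparisons and square roots that is polynomial in $m$, $K$ and $\sum_lN_l$. We do not analyze bit complexity. NP-hardness has its usual meaning for rational data, and rests on the following result.

\begin{theorem}[Petrank \cite{Pet}]\label{thm.petrank}
There is $\varepsilon_0>0$ for which the following is NP-hard. Given an instance of three-dimensional matching on three sets of $q$ elements each, distinguish the case where $q$ disjoint triples exist from the case where every family of disjoint triples has at most $(1-\varepsilon_0)q$ members.
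\end{theorem}

\section{The rounding theorem}

This section proves the main result. We begin with two properties of the equation $AW=0$ and a rounding that loses a factor of two.

\subsection{Basic properties}

The first lemma uses the fact that the same matrix $A$ acts on all $K$ columns.

\begin{lemma}\label{lem.kernel}
Let $b_1,\dots,b_L>0$.
\begin{enumerate}
\item[(a)] There are $\pi_l\ge0$ with $\sum_l\pi_l\le m$ and the following property. If $\pi_l<1$, then for each $V\in\mathbb F^{N_l\times K}$ there is $W$ with $AW=0$, $W_l=V$ and $\|W\|_b^2\le b_l\|V\|^2/(1-\pi_l)$.
\item[(b)] Let $\Rcal$ be the real span of a family of matrices, each supported on one block and no two on the same block. Let $\Pi$ be the projector onto $\Rcal$ that is orthogonal for $\|\cdot\|_b$. There are a subspace $\Rcal_1$ of codimension at most $2m$ in $\Rcal$ and a linear map $w\mapsto W$ on $\Rcal_1$ such that
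\[
AW=0,\qquad\Pi W=w,\qquad\|W-w\|_b\le\|w\|_b.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling the blocks we may assume $b_l=1$. Let $P$ be the orthogonal projector onto the range of $A^*$, let $P_{ll}$ be its diagonal blocks, and put $\pi_l=\tr P_{ll}$. Then $\sum_l\pi_l\le m$ and $0\preceq P_{ll}\preceq\pi_lI$.

(a) Let $Z$ be supported on block $l$ with $Z_l=(I-P_{ll})^{-1}V$, and put $W=(I-P)Z$. Then $AW=0$, $W_l=V$ and $\|W\|^2=\langle Z_l,V\rangle\le\|V\|^2/(1-\pi_l)$.

(b) The operator $Qw=\Pi(Pw)$ on $\Rcal$ is positive semidefinite. Computing its trace in the orthonormal basis formed by the normalized spanning matrices gives $\tr Q\le\sum_l\pi_l\le m$. Let $\Rcal_1$ be spanned by the eigenvectors with eigenvalue at most $1/2$. Its codimension is at most $2m$. For $w\in\Rcal_1$ put $W=(I-P)(I-Q)^{-1}w$, where the inverse is taken on $\Rcal_1$. Then $AW=0$, $\Pi W=w$ and $\|W\|^2=\langle w,(I-Q)^{-1}w\rangle\le2\|w\|^2$. Since $W-w$ is orthogonal to $w$, the result follows.
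\end{proof}

\begin{lemma}\label{lem.coarse}
Let $\|X_l\|\le1$ for all $l$ and $R=\sum_l\|X_l\|$. One can compute in polynomial time $Y$ with $AY=AX$, $\|Y_l\|\le1$ for all $l$, and $|\Ncal(Y)|\le2R+m+2$.
\end{lemma}

\begin{proof}
Give block $l$ the multiplicity $t_l=\lceil L\|X_l\|\rceil$. Some blocks will be frozen and never changed again. Call a block \emph{working} if it is not frozen and $t_l>0$. With sums over the working blocks, put
\[
T=\sum t_l,\qquad Q=\sum\|X_l\|^2/t_l,\qquad S=T-m,\qquad U=(S+1)_+Q.
\]
Initially $T\le L(R+1)$ and $Q\le R/L$, so $\sqrt U\le R+1/2$. We stop when $S\le\sqrt U$. Otherwise $S\ge1$, and we take the following step.

Replace each working block by $t_l$ copies, each with matrix $A_l$ and value $X_l/t_l$. The new variable has squared norm $Q$. Let $Z$ be the minimum-norm variable with the same image, and apply Lemma~\ref{lem.kernel}(a) to the $T$ copies with unit weights. Since $\|Z\|^2\le Q$ and $\sum_i(1-\pi_i)\ge S$, some copy $i$ has $\pi_i<1$ and $\|Z_i\|^2\le(1-\pi_i)Q/S$. Hence there is $W$ in the kernel with $W_i=Z_i$ and $\|W\|^2\le Q/S$. As $Z$ is orthogonal to the kernel, $\|Z-W\|^2\le Q+Q/S=U/S$. Delete copy $i$ and add up the remaining copies of each block of $Z-W$. We obtain $X'$ with the same image and multiplicities $t'$ of total $T-1$. By the Cauchy--Schwarz inequality, $\sum_{t'_l>0}\|X'_l\|^2/t'_l\le U/S$.

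If all $\|X'_l\|\le1$, accept $(X',t')$. This does not increase $U$. Otherwise keep $t$ and move from $X$ toward $X'$ as far as the bounds permit. By convexity, the value of $Q$ at that point is some $\hat Q\le U/S$. Some working block $j$ now has norm one, and we freeze it. The new value of $U$ is
\[
U'=(S-t_j+1)_+(\hat Q-1/t_j).
\]
If $t_j=1$, then $0\le U'\le U-S<U-\sqrt U$, so $\sqrt{U'}\le\sqrt U-1/2$. If $2\le t_j\le S+1$, the Cauchy--Schwarz inequality gives
\[
\sqrt U\ge(S\hat Q)^{1/2}\ge\sqrt{U'}+\sqrt{(t_j-1)/t_j}\ge\sqrt{U'}+1/2.
\]
If $t_j>S+1$, then $U'=0$ and the process stops.

Each step lowers $T$, so there are at most $L^2$ steps. With $U$ denoting the final value, at most $2(R+1/2-\sqrt U)+1$ blocks are frozen and at most $m+\sqrt U$ are working. All other blocks are zero.
\end{proof}

\subsection{A potential with negative curvature}\label{sec.potential}

Put $\kappa=500$, fix an integer $n\ge L+5\kappa m$, and let $\delta=1/n$ and $\bar z=1-2\delta$. In this subsection we assume
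\begin{equation}\label{eq.normal}
AA^*=I_m,\qquad A_l\ne0,\qquad1\le c_l\le2\quad(l=1,\dots,L).
\end{equation}
We add an auxiliary block $0$ with $A_0=I_m$ and $c_0=1$, which will carry a very small residual. Let $H_l=A_lA_l^*$. For positive numbers $s_0,\dots,s_L$ define
\[
t_l=s_l+s_l^2,\qquad M=\sum_{l=0}^Lt_lH_l,\qquad\tau_l=\tr(M^{-1}H_l).
\]
Each $\tau_l$ is nonincreasing in each $s_j$, and
\begin{equation}\label{eq.budget}
\sum_{l=0}^Ls_l\tau_l\le\sum_{l=0}^Lt_l\tau_l=m.
\end{equation}

A \emph{state} consists of $X=(X_0,\dots,X_L)$, the vector $s$, and a set $\Scal\subset\{1,\dots,L\}$ of \emph{selected} blocks, whose full cost has been paid. Let $\Ucal=\{0,\dots,L\}\setminus\Scal$ and
\[
z_l=\begin{cases}
\dfrac{\|X_l\|^2}{2s_l}+\dfrac{s_l}2+\kappa s_l\tau_l,&l\in\Ucal,\\[2mm]
\|X_l\|^2+\kappa s_l\tau_l,&l\in\Scal.
\end{cases}
\]
For $l\in\Ucal$ the first two terms form the usual quadratic majorant of $\|X_l\|$, so $\|X_l\|\le z_l$ and $s_l\le2z_l$. The term $\kappa s_l\tau_l$ is the reserve of block $l$. The potential is
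\begin{equation}\label{eq.potential}
\Psi=\sum_{l\in\Ucal}c_lz_l+\sum_{l\in\Scal}\Big(c_l+\delta\|X_l\|^2+n^6(z_l-\bar z)_+^3\Big)+\kappa\sum_{l=0}^Ls_l\tau_l-\delta\sum_{l=1}^Ls_l^2.
\end{equation}
For fixed $\Scal$ it is twice continuously differentiable in $(X,s)$.

\begin{definition}
A state is \emph{admissible} if $s_0=n^{-5}$, all $s_l\in(0,2]$, $\Psi\le n^2-4$, and
\[
s_l\ge\delta/2,\qquad z_l\le\bar z\qquad(l\in\Ucal\setminus\{0\}).
\]
It is \emph{balanced} if $\|X_l\|^2\le(2+8\kappa\tau_l)s_l^2$ for all $l\in\Ucal\setminus\{0\}$. Its set of \emph{free} blocks is
\[
\Fcal=\{l\in\Ucal\setminus\{0\}\mid s_l\ge\delta,\ \kappa\tau_l\le1/4\}.
\]
\end{definition}

In an admissible state the last term of \eqref{eq.potential} is at least $-4$, so each of the other terms, being nonnegative, is at most $n^2$. In particular $(z_l-\bar z)_+^3\le n^{-4}$ for $l\in\Scal$ and $\|X_0\|^2\le2n^{-3}$. Hence
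\begin{equation}\label{eq.safe}
z_l\le1-\delta\quad(l\in\Scal),\qquad\|X_0\|\le\delta/2.
\end{equation}

The next proposition is the core of the proof. Rescaling the free blocks creates an error that all the blocks must absorb. Because $s+s^2$ is strictly convex, the same rescaling enlarges $M$ at second order. This releases reserve in each block in proportion to the squared displacement that the block absorbs.

\begin{proposition}\label{prop.curvature}
Suppose a state is admissible and balanced, and $|\Fcal|\ge(4\kappa+4)m$. Then the subspace
\begin{equation}\label{eq.subspace}
\Big\{(D,h)\ \Big|\ \sum_{l=0}^LA_lD_l=0,\ \ h_l=0\text{ for }l\notin\Fcal\Big\}
\end{equation}
contains a unit vector for which $\alpha\mapsto\Psi(X+\alpha D,s+\alpha h)$ has second derivative $\Psi''\le-n^{-7}$ at $\alpha=0$.
\end{proposition}

\begin{proof}
Multiplying all $A_l$ on the left by one invertible matrix changes neither the functions $\tau_l$ nor the subspace \eqref{eq.subspace}. In this proof we may therefore assume that $M=I$ at the given state.

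\emph{Step 1: the second derivative.} For $l\in\Scal$ let $\nu_l=3n^6(z_l-\bar z)_+^2$. By \eqref{eq.safe}, $\nu_l\le3n^4$. Define
\[
(\omega_l,b_l)=\begin{cases}(1+c_l,\ c_l/s_l),&l\in\Ucal,\\(1+\nu_l,\ 2\delta+2\nu_l),&l\in\Scal,\end{cases}
\qquad G=\sum_{l=0}^L\omega_ls_lH_l,\qquad g_l=\tr(GH_l).
\]
From $s_l\le2$, $s_l\le t_l\le3s_l$ and $\sum t_lH_l=I$ we get
\begin{equation}\label{eq.weights}
b_l\ge2\delta,\qquad b_lt_l^2\le36\,\omega_ls_l,\qquad0<\tau_l/3\le g_l\le(1+3n^4)\tau_l.
\end{equation}
Let $V_l=X_l/s_l$. Since the state is balanced, $\|V_l\|\le2$ for $l\in\Fcal$. For $h$ supported on $\Fcal$, put
\[
\dot M=\sum_{l\in\Fcal}(1+2s_l)h_lH_l,\qquad\dot G=\sum_{l\in\Fcal}\omega_lh_lH_l,\qquad E=\sum_{l\in\Fcal}h_lA_lV_l,\qquad\Delta_l=D_l-h_lV_l.
\]
The equation in \eqref{eq.subspace} reads $\sum_lA_l\Delta_l=-E$. Along the line,
\[
M(\alpha)^{-1}=I-\alpha\dot M+\alpha^2\Big(\dot M^2-\sum_lh_l^2H_l\Big)+O(\alpha^3).
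\]
Let $\Tcal=\{j\in\Scal\mid z_j>\bar z\}$. We shall arrange that the first derivative of $z_j$ vanishes on $\Tcal$, that is,
\begin{equation}\label{eq.tangent}
2\langle X_j,\Delta_j\rangle=\kappa s_j\tr(H_j\dot M)\qquad(j\in\Tcal).
\end{equation}
Then the cubic term of each $j\in\Scal$ has second derivative $\nu_jz_j''$. The second derivative of $\|X_l\|^2/(2s_l)$ is $\|\Delta_l\|^2/s_l$. The reserves contribute the second derivative of $\kappa\tr\big((G+\alpha\dot G)M(\alpha)^{-1}\big)$. Thus, under \eqref{eq.tangent},
\begin{equation}\label{eq.second}
\Psi''=\|\Delta\|_b^2+2\kappa\tr(G\dot M^2)-2\kappa\tr(\dot G\dot M)-2\kappa\sum_{l\in\Fcal}g_lh_l^2-2\delta\|h\|^2.
\end{equation}

\emph{Step 2: the choice of $\Delta$.} Put $\Delta^0_l=-t_lA_l^*E$ for $l=0,\dots,L$. Then $\sum_lA_l\Delta^0_l=-E$, and by \eqref{eq.weights},
\begin{equation}\label{eq.delta0}
\|\Delta^0\|_b^2=\sum_lb_lt_l^2\tr(E^*H_lE)\le36\tr(E^*GE).
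\end{equation}
Let $\Tcal_1=\{j\in\Tcal\mid\|X_j\|\ge1/2\}$ and $\Tcal_2=\Tcal\setminus\Tcal_1$. On $\Tcal_2$ we have $\kappa s_j\tau_j>\bar z-1/4\ge1/2$, so $|\Tcal_2|\le2\kappa m$ by \eqref{eq.budget}.

Let $\Rcal$ consist of the matrices whose block $j$ is a real multiple of $X_j$ for $j\in\Tcal_1$ and is zero otherwise. Define $y\in\Rcal$ by
\[
y_j=\frac{\kappa s_j\tr(H_j\dot M)}{2\|X_j\|^2}X_j\qquad(j\in\Tcal_1).
\]
With $\Pi$ as in Lemma~\ref{lem.kernel}(b), condition \eqref{eq.tangent} on $\Tcal_1$ says that $\Pi\Delta=y$. The Cauchy--Schwarz inequality gives $(\tr(H_j\dot M))^2\le\tau_j\tr(H_j\dot M^2)$. Since $\kappa s_j\tau_j\le z_j\le1$ and $b_j\le2\omega_j$ on $\Tcal_1$, we obtain
\begin{equation}\label{eq.y}
\|y\|_b^2\le\sum_{j\in\Tcal_1}2\omega_j\kappa^2s_j^2\tau_j\tr(H_j\dot M^2)\le2\kappa\tr(G\dot M^2).
\end{equation}

The matrix $w=y-\Pi\Delta^0$ depends linearly on $h$. Require $w\in\Rcal_1$, which imposes at most $2m$ linear conditions on $h$. Take $W$ from Lemma~\ref{lem.kernel}(b) and set $\Delta=\Delta^0+W$. Then $\sum_lA_l\Delta_l=-E$, $\Pi\Delta=y$, and $\Delta-y=(\Delta^0-\Pi\Delta^0)+(W-w)$. By \eqref{eq.delta0} and \eqref{eq.y},
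\begin{equation}\label{eq.delta}
\begin{aligned}
\|\Delta\|_b^2&\le\|y\|_b^2+\big(\|\Delta^0-\Pi\Delta^0\|_b+\|\Pi\Delta^0\|_b+\|y\|_b\big)^2\\
&\le3\|\Delta^0\|_b^2+4\|y\|_b^2\le108\tr(E^*GE)+8\kappa\tr(G\dot M^2).
\end{aligned}
\end{equation}
As $\Delta$ is linear in $h$, condition \eqref{eq.tangent} on $\Tcal_2$ imposes at most $2\kappa m$ further linear conditions. The vectors $h$ satisfying all these conditions form a subspace $\mathcal H\subset\mathbb R^\Fcal$ with
\[
\dim\mathcal H\ge|\Fcal|-(2\kappa+2)m\ge|\Fcal|/2.
\]

\emph{Step 3: the choice of $h$.} Consider on all of $\mathbb R^\Fcal$ the positive semidefinite quadratic form
\[
q(h)=108\tr(E^*GE)+10\kappa\tr(G\dot M^2)+\tfrac\kappa2\|\dot G-\dot M\|^2.
\]
By \eqref{eq.second}, \eqref{eq.delta} and $-2\tr(\dot G\dot M)\le\frac12\|\dot G-\dot M\|^2$, every $h\in\mathcal H$ satisfies
\begin{equation}\label{eq.q}
\Psi''\le q(h)-2\kappa\sum_lg_lh_l^2-2\delta\|h\|^2.
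\end{equation}
For $l\in\Fcal$ we have
\[
\tr(V_l^*A_l^*GA_lV_l)\le4g_l,\qquad\tr(GH_l^2)\le\tau_lg_l,\qquad\|H_l\|^2\le\tau_l^2\le3\tau_lg_l.
\]
Also $1+2s_l\le5$, $|\omega_l-1-2s_l|\le3$ and $\kappa\tau_l\le1/4$. The value of $q$ at the $l$th coordinate vector is therefore at most
\[
\big(432+250\kappa\tau_l+\tfrac{27}2\kappa\tau_l\big)g_l\le500g_l=\kappa g_l.
\]
So $q$ has trace at most $\kappa|\Fcal|$ with respect to the inner product $\sum_lg_lh_lh'_l$, and so does its restriction to $\mathcal H$. Since $\dim\mathcal H\ge|\Fcal|/2$, some nonzero $h\in\mathcal H$ has $q(h)\le2\kappa\sum_lg_lh_l^2$. By \eqref{eq.q}, $\Psi''\le-2\delta\|h\|^2$.

Finally, \eqref{eq.weights} and \eqref{eq.delta} give $2\delta\|\Delta\|^2\le q(h)\le\frac12(1+3n^4)\|h\|^2$. Hence $\|D\|\le\|\Delta\|+2\|h\|\le n^3\|h\|$. After normalizing $(D,h)$ we have $\Psi''\le-2\delta/(n^6+1)\le-n^{-7}$.
\end{proof}

\subsection{Algorithm and main theorem}

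Start from an admissible state and move a distance at most $\delta/2$ along a unit vector of \eqref{eq.subspace}. On this segment all $s_l$ and $\|X_l\|$ are at most $3$, $s_l\ge n^{-5}$ for $l\in\Ucal$, $M\succeq n^{-5}I$ and $0\preceq H_l\preceq I$. The potential is a sum of $O(n)$ terms. Each is formed from these quantities by a bounded number of products, inverses, traces of order $m\le n$, and applications of $(\cdot)_+^3$. Hence there is an absolute integer constant $a\ge1$ such that every $z_l$ and $\Psi''$ are $n^a$-Lipschitz on the segment. We use the step length $\alpha=n^{-a-8}$.

\begin{algorithm}[h]
\caption{Rounding by negative curvature}\label{alg.round}
\begin{algorithmic}[1]
\Require Data satisfying \eqref{eq.normal}, and $X_1,\dots,X_L$ with $\|X_l\|\le1-3\delta$.
\State Set $X_0=0$, $s_0=n^{-5}$, $\Scal=\emptyset$ and $s_l=\bar r_l:=\max\{\|X_l\|,\delta\}$ for $l\ge1$.
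\State (Initialize) While some $j\ge1$ has $\bar r_j+\kappa s_j\tau_j>\bar z$, put $j$ in $\Scal$ and halve $s_j$.
\Loop
\State (Balance) While some $l\in\Ucal\setminus\{0\}$ has $\|X_l\|^2>(2+8\kappa\tau_l)s_l^2$, double $s_l$.
\State If $|\Fcal|<(4\kappa+4)m$, leave the loop.
\State (Move) Find a unit vector $(D,h)$ in \eqref{eq.subspace} with $\Psi'\le0$ and $\Psi''\le-\frac12n^{-7}$. Add $\alpha(D,h)$ to $(X,s)$.
\State (Select) Put in $\Scal$ every $l\in\Ucal\setminus\{0\}$ with $z_l>\bar z$.
\EndLoop
\State Set $Y_l=X_l+A_l^*X_0$ for $l\ge1$. Apply Lemma~\ref{lem.coarse} to the blocks of $Y$ outside $\Scal\cup\Fcal$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop.alg}
Let $n$ be polynomially bounded in the input dimensions, and let $R=\sum_lc_l\|X_l\|$ at the input. Algorithm~\ref{alg.round} runs in polynomial time. Its output $Y$ has the same image under $A$ as the input, satisfies $\|Y_l\|\le1$ for all $l$, and
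\[
\sum_{l\in\Ncal(Y)}c_l\le R+(45\kappa+10)m+32.
\]
\end{proposition}

\begin{proof}
\emph{Initialization.} Since $\tau_j\le n^6$ and $\bar z-\bar r_j\ge\delta$, each $s_j$ is halved $O(\log n)$ times. At the end $z_l\le\bar r_l+\kappa s_l\tau_l\le\bar z$ for all $l\ge1$. The numbers $\tau_j$ never decrease during this phase. The last halving of $s_j$ therefore shows that $\bar z-\bar r_j\le2\kappa s_j\tau_j$ for $j\in\Scal$. Consequently
\[
c_j\le c_j\|X_j\|+6\delta+4\kappa s_j\tau_j\quad(j\in\Scal),\qquad c_lz_l\le c_l\|X_l\|+2\delta+2\kappa s_l\tau_l\quad(l\in\Ucal).
\]
By \eqref{eq.budget}, $\Psi\le R+5\kappa m+8$, and the state is admissible.

\emph{The loop.} Doubling $s_l$ increases no $\tau_j$. In terms of the values before the doubling, it increases $s_l\tau_l$ by at most $s_l\tau_l$, and changes $z_l$ by at most
\[
-\frac{\|X_l\|^2}{4s_l}+\frac{s_l}2+\kappa s_l\tau_l\le-\kappa s_l\tau_l.
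\]
Since $c_l\ge1$, neither $\Psi$ nor any $z_j$ increases. As $\delta/2\le s_l\le2z_l\le2$, each balancing phase has $O(n\log n)$ doublings.

By Proposition~\ref{prop.curvature}, the form $\nabla^2\Psi+\frac12n^{-7}I$ takes a negative value on \eqref{eq.subspace}. Symmetric Gaussian elimination finds a vector at which it does. We normalize this vector and choose its sign so that $\Psi'\le0$. The move changes $\Psi$ by at most
\[
-\tfrac14n^{-7}\alpha^2+\tfrac16n^a\alpha^3\le-\tfrac18n^{-7}\alpha^2.
\]
After it, each $l\in\Ucal\setminus\{0\}$ has $s_l\ge\delta/2$ and $z_l\le\bar z+n^{-8}<1$, and so $s_l\le2$ and $\|X_l\|\le1$.

When $l$ is selected, $z_l$ does not increase, because $\|X_l\|^2\le\|X_l\|$. In terms of the old $z_l$, the potential increases by at most $c_l(1-z_l)+\delta+n^{-18}\le6\delta$. Each block is selected at most once. Thus at all times
\begin{equation}\label{eq.total}
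\Psi\le R+5\kappa m+14\le n^2-4,
\end{equation}
and every pass starts from an admissible state. Since $\Psi\ge-4$, the number of moves is $n^{O(1)}$.

\emph{The output.} The matrix $X_0+\sum_{l\ge1}A_lX_l$ never changes, and it equals $AY$ because $AA^*=I$. By \eqref{eq.safe} and admissibility, $\|X_l\|\le1-\delta/2$ and $\|A_l^*X_0\|\le\delta/2$ for $l\ge1$. Hence $\|Y_l\|\le1$.

Let $l\ge1$ lie outside $\Scal\cup\Fcal$, and recall that the final state is balanced. If $\kappa\tau_l>1/4$, then $\|X_l\|^2\le16\kappa\tau_ls_l^2\le(8\kappa s_l\tau_l)^2$. Otherwise $s_l<\delta$ and $\|X_l\|\le2\delta$. By \eqref{eq.budget}, the norms $\|Y_l\|$ of these blocks add up to at most $8\kappa m+5/2$. Lemma~\ref{lem.coarse} leaves at most $(16\kappa+1)m+7$ of them nonzero. Together with $\Fcal$, they cost at most $(40\kappa+10)m+14$. Finally, \eqref{eq.potential} and \eqref{eq.total} give $\sum_{j\in\Scal}c_j\le R+5\kappa m+18$. Adding the two bounds completes the proof.
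\end{proof}

\begin{theorem}\label{thm.main}
Let $C_0=23000$. For $l=1,\dots,L$, let $A_l\in\mathbb F^{m\times N_l}$, $c_l>0$ and $X_l\in\mathbb F^{N_l\times K}$ with $\|X_l\|\le1$. One can compute deterministically in polynomial time a matrix $Y$ with $AY=AX$, $\|Y_l\|\le1$ for all $l$, and
\begin{equation}\label{eq.main}
\sum_{l\in\Ncal(Y)}c_l\le\sum_{l=1}^Lc_l\|X_l\|+C_0\,m\max_lc_l.
\end{equation}
\end{theorem}

\begin{proof}
First suppose $1\le c_l\le2$, and take $n=L+5\kappa m$. Leave unchanged the blocks with $\|X_l\|>1-3\delta$. Their total excess $\sum c_l(1-\|X_l\|)$ is at most $6$. Among the others, set to zero those with $A_l=0$. If any blocks remain, replace their matrix by one with orthonormal rows and the same kernel. It has at most $m$ rows, and Proposition~\ref{prop.alg} applies. The total excess is at most $(45\kappa+10)m+38\le C_0m$.

For general costs, repeatedly take the largest remaining cost $c$ and form a class from the remaining blocks with costs in $(c/2,c]$. Round each class separately, preserving its contribution to $AX$. After scaling the costs, the first case bounds the excess of the class by $C_0mc/2$. The successive values of $c$ add up to at most $2\max_lc_l$, which proves \eqref{eq.main}.
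\end{proof}

\section{Global optimality estimates}

We now return to \eqref{P1} and \eqref{P2}. Let $v_1$ and $v_2(\theta)$ be their optimal values, and let $\check v_1$ and $\check v_2(\theta)$ be those of their relaxations. An infeasible problem has value $+\infty$. Put $\bar c=\max_lc_lu_l^p$.

\begin{theorem}\label{thm.gap}
Let $0\le p<1$, and let $f_0$ and $\Omega$ be arbitrary.
\begin{enumerate}
\item[(a)] For \eqref{P1}, $\ \check v_1\le v_1\le\check v_1+C_0m\lambda\bar c$.
\item[(b)] For \eqref{P2}, $\ \check v_2(\theta)\le v_2(\theta)\le\check v_2(\theta-C_0m\bar c)$.
\end{enumerate}
More precisely, from any $X$ with $\|X_l\|\le u_l$ one can compute in polynomial time $Y$ with $AY=AX$, $\|Y_l\|\le u_l$ and $\phi_p(Y)\le\check\phi_p(X)+C_0m\bar c$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm.main} to the matrices $u_lA_l$, the blocks $X_l/u_l$ and the costs $c_lu_l^p$, and scale back. The last assertion follows from $\phi_p(Y)\le\sum_{l\in\Ncal(Y)}c_lu_l^p$. It gives the upper bounds in (a) and (b). The lower bounds hold because $\check\phi_p\le\phi_p$ on the product of the balls.
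\end{proof}

The order $m$ is necessary, both for this relaxation and for any efficient estimate of the optimal value.

\begin{proposition}\label{prop.sharp}
Fix $0\le p<1$, and let $\beta_p=2^{1-p}-1$. Consider real instances with $K=N_l=c_l=u_l=\lambda=1$, $f_0=0$, and $\Omega$ a single point.
\begin{enumerate}
\item[(a)] For every $m$ there is an instance with $v_1-\check v_1=\beta_pm/2$. In it, the smallest feasible radius of \eqref{P2} exceeds that of the relaxation by the same amount.
\item[(b)] It is NP-hard to distinguish $v_1\le m/3$ from $v_1\ge m/3+\beta_p\varepsilon_0m/27$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $A=I_m$ and $\Omega=\{\frac12\mathbf1\}$.

(b) Let $A$ be the element--triple incidence matrix of an instance in Theorem~\ref{thm.petrank}, so $m=3q$, and let $\Omega=\{\mathbf1\}$. A perfect matching gives $v_1\le q$.

Let $y\in\{0,1\}^L$ and $e=\|Ay-\mathbf1\|_1$. Then $y$ picks at least $q-e/3$ triples, and at most $2e$ of them contain an element that is covered more than once. So there are at least $q-3e$ disjoint triples. In the second case of Theorem~\ref{thm.petrank} we conclude that
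\begin{equation}\label{eq.no}
\|Ay-\mathbf1\|_1\ge\varepsilon_0q/3\qquad\text{for all }y\in\{0,1\}^L.
\end{equation}
For $t\in[-1,1]$ we have $|t|^p-t\ge\beta_p\operatorname{dist}(t,\{0,1\})$. This follows from concavity on $[0,1]$ and is immediate for $t<0$. Let $x$ be feasible and let $y$ be a nearest binary vector. Since $\sum_lx_l=q$,
\[
\phi_p(x)-q\ge\beta_p\|x-y\|_1\ge\tfrac13\beta_p\|Ay-\mathbf1\|_1\ge\beta_p\varepsilon_0q/9.\qedhere
\]
\end{proof}

\section{Analysis of a reweighted $\ell_1$ method}

The iteratively reweighted $\ell_1$ method can stall far from the optimum; see Example~\ref{ex.stall} below. We show that two modifications give it a global guarantee within a logarithmic factor of \eqref{eq.main}.

Let $X$ be as in Theorem~\ref{thm.main}, let $B=AX$, and put $\Gamma=\{Y\mid AY=B,\ \|Y_l\|\le1\text{ for all }l\}$. Scale the costs so that $\max_lc_l=1$, and raise those below $1/L$ to $1/L$. This increases $\phi_1(X)=\sum_lc_l\|X_l\|$ by at most $1$. Set
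\[
J=\lfloor\log_2K\rfloor+1,\qquad\epsilon=(6L)^{-2},\qquad\xi=\epsilon/L.
\]
For the current iterate write $r_l=\|X_l\|$ and $\mathcal M=\{l\mid\epsilon\le r_l\le1-\epsilon\}$.

\begin{algorithm}[h]
\caption{Reweighted $\ell_1$ method with perturbation and continuation}\label{alg.irl1}
\begin{algorithmic}[1]
\State Rescale the blocks within $\Gamma$, without increasing $\phi_1$, until at most $2mK$ have $0<r_l<1$.
\For{$j=J,J-1,\dots,1$, with $p=1-2^{-j}$}
\While{$|\mathcal M|>(2^j+1)m$}
\State For each $l\in\mathcal M$ and each sign, put $\tilde r_l=(1\pm\xi)r_l$ and $\tilde r_i=r_i$ for $i\ne l$, and compute
\[
Y^{l,\pm}\in\arg\min\Big\{\sum_{i\in\Ncal(X)}c_ip\,\tilde r_i^{\,p-1}\|Y_i\|\ \Big|\ Y\in\Gamma,\ \Ncal(Y)\subset\Ncal(X)\Big\}.
\]
\State Replace $X$ by the $Y^{l,\pm}$ with the smallest value of $\phi_p$.
\EndWhile
\EndFor
\State Apply Lemma~\ref{lem.coarse} to the blocks with $r_l<\epsilon$.
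\end{algorithmic}
\end{algorithm}

The first line is the classical Shapley--Folkman step. If more than $2mK$ blocks have $0<r_l<1$, their matrices $A_lX_l$ satisfy a real linear relation. We rescale along this relation, in a direction that does not increase $\phi_1$, until some $r_l$ reaches $0$ or $1$.

\begin{theorem}\label{thm.irl1}
With exactly solved subproblems, Algorithm~\ref{alg.irl1} stops after a number of subproblems polynomial in $L$, $m$ and $K$. Its output belongs to $\Gamma$ and satisfies \eqref{eq.main} with $\log_2K+9$ in place of $C_0$.
\end{theorem}

\begin{proof}
Consider one pass of the inner loop. Apply Lemma~\ref{lem.kernel}(a) to the blocks in $\mathcal M$ with $b_i=c_ir_i^{p-2}\ge1/L$. Some $l\in\mathcal M$ has $\pi_l\le m/|\mathcal M|$. Hence there is $D$ supported on $\mathcal M$ with $AD=0$, $D_l=X_l$ and
\[
\sum_{i\ne l}b_i\|D_i\|^2\le\frac{\pi_l}{1-\pi_l}c_lr_l^p\le\frac m{2^jm+1}c_lr_l^p.
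\]
In particular $\|D_i\|\le\sqrt L$, so $X\pm\xi D\in\Gamma$. By concavity, every $Y$ feasible for the subproblem satisfies
\[
\phi_p(Y)\le\sum_{i\in\Ncal(X)}c_i\big(\tilde r_i^{\,p}+p\,\tilde r_i^{\,p-1}(\|Y_i\|-\tilde r_i)\big).
\]
Since $Y^{l,\pm}$ minimizes the right side, $\phi_p(Y^{l,\pm})$ is at most the value of that side at $X\pm\xi D$. There the $l$th term is $c_l(1\pm\xi)^pr_l^p$. We average over the sign and use
\[
\frac{\|X_i+\xi D_i\|+\|X_i-\xi D_i\|}2\le r_i+\frac{\xi^2\|D_i\|^2}{2r_i},\qquad\frac{(1+\xi)^p+(1-\xi)^p}2\le1-\frac{p(1-p)}2\xi^2.
\]
The second inequality follows from the binomial series. Since $2^j\le2K$, we obtain
\[
\min_\pm\phi_p(Y^{l,\pm})-\phi_p(X)\le\frac p2\xi^2c_lr_l^p\Big(\frac m{2^jm+1}-\frac1{2^j}\Big)\le-\frac{\xi^2\epsilon}{8LK(2Km+1)}.
\]
As $0\le\phi_p\le L$, the number of passes is polynomial.

It remains to account for the changes of $p$. For $p/2\le p'<p\le1$ and $0\le r\le1$, maximizing over $r$ gives
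\[
r^{p'}-r^p\le\frac{p-p'}p\Big(\frac{p'}p\Big)^{p'/(p-p')}\le\frac{p-p'}{2p}.
\]
Passing from the exponent $1$ to $1-2^{-J}$ therefore costs at most $2mK\cdot2^{-J-1}\le m$. Passing from stage $j\ge2$ to stage $j-1$ costs at most $(2^j+1)m/(2(2^j-1))\le5m/6$ on $\mathcal M$, and at most $L\sqrt\epsilon=1/6$ on the other blocks. Let $R$ be the input value of $\sum_lc_l\|X_l\|$ before the costs were raised. After the last stage, $\phi_{1/2}(X)\le R+1+Jm$ and $|\mathcal M|\le3m$.

The blocks with $r_l>1-\epsilon$ have total cost at most $\phi_{1/2}(X)+L\epsilon$. Lemma~\ref{lem.coarse} leaves at most $2L\epsilon+m+2$ of the blocks with $r_l<\epsilon$ nonzero. The total cost is thus at most $R+(J+4)m+4\le R+(\log_2K+9)m$.
\end{proof}

\section{Application to Cloud-RAN}

We apply the results to Example 1, where $m=K$. The $\ell_p$ model of \cite{WGWL} is an instance of \eqref{P1} and is covered by Theorem~\ref{thm.gap}(a). Here we treat the network power \eqref{eq.power} itself.

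Assume \eqref{eq.cran} is feasible, and let $\mathrm{OPT}$ be the minimum network power. Put $u_l=\min\{\sqrt{P_l},\sqrt{\rho_l\eta_l}\}$ and $c_l=\rho_l+u_l^2/\eta_l\le2\rho_l$. Define
\[
\psi_l(r)=\begin{cases}c_lr/u_l,&0\le r\le u_l,\\\rho_l+r^2/\eta_l,&u_l<r\le\sqrt{P_l}.\end{cases}
\]
This is the minimum of $\rho_ly+r^2/(\eta_ly)$ over $r/\sqrt{P_l}\le y\le1$, with $0/0=0$. Hence
\begin{equation}\label{eq.socp}
\min\ \sum_l\psi_l(\|X_l\|)\quad\text{s.t.}\quad\eqref{eq.cran}
\end{equation}
is a second-order cone program whose value is at most $\mathrm{OPT}$. Let $\chi=\min\{C_0,\log_2K+9\}$. The subscripts $\max$ and $\min$ below denote extreme values over the RRHs or the users.

\begin{theorem}\label{thm.cran}
\begin{enumerate}
\item[(a)] Rounding an optimal solution of \eqref{eq.socp} by Theorem~\ref{thm.main} or Theorem~\ref{thm.irl1}, whichever has the smaller constant, gives $Y$ that satisfies \eqref{eq.cran} and
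\[
\mathrm{Pow}(Y)\le\mathrm{OPT}+2\chi K\rho_{\max}.
\]
If the starting point is feasible but not optimal for \eqref{eq.socp}, its optimality gap is added to the right side.
\item[(b)] Starting from an optimal solution, the same $Y$ satisfies
\[
\mathrm{Pow}(Y)\le\Big(1+2\chi N_{\max}\frac{\rho_{\max}}{\rho_{\min}}\Big(1+\frac1{\gamma_{\min}}\Big)\Big)\mathrm{OPT}.
\]
\item[(c)] There is $\varepsilon>0$ such that it is NP-hard to estimate $\mathrm{OPT}$ within $\varepsilon K$, even when $N_l=3$ and $\rho_l=\eta_l=P_l=\gamma_k=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Keep the blocks with $\|X_l\|>u_l$, on which $\psi_l$ equals the true power. Round the others with bounds $u_l$ and costs $c_l$, scaling as in Theorem~\ref{thm.gap}. The matrix $B$ is unchanged and $u_l\le\sqrt{P_l}$, so \eqref{eq.cran} holds. Each nonzero rounded block uses power at most $c_l$. These costs add up to at most $\sum c_l\|X_l\|/u_l+2\chi K\rho_{\max}$, where the sum is over the rounded blocks.

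(b) We use a rank inequality familiar from the study of user capacity \cite{VAT}. Let $B$ satisfy \eqref{eq.cran}, let $B_k\ne0$ be its $k$th row, and let $\Pi$ be the orthogonal projector onto the range of $B^*$. Then
\[
\frac{\gamma_k}{1+\gamma_k}\|B_k\|^2\le|B_{kk}|^2=|B_k\Pi e_k|^2\le\|B_k\|^2\,\Pi_{kk}.
\]
Dividing by $\|B_k\|^2$ and summing gives $\rank B\ge K/(1+1/\gamma_{\min})$. Since $\rank B\le N_{\max}|\Ncal(X)|$, we have $K\rho_{\min}\le N_{\max}(1+1/\gamma_{\min})\mathrm{OPT}$. Now use (a).

(c) Take an instance of Theorem~\ref{thm.petrank} in which every element lies in some triple. Create a user for each element, so $K=3q$, and put $\sigma_k=1/K$. Create an RRH for each triple, with one antenna for each of its elements. That antenna has gain $1$ to the corresponding user and gain $0$ to all others. A perfect matching gives $\mathrm{OPT}\le q+1/K$. Conversely, the active RRHs of any feasible design cover all the elements. If there are $k$ of them, the left side of \eqref{eq.no} at their indicator vector equals $3k-3q$. In the second case of Theorem~\ref{thm.petrank} this gives $\mathrm{OPT}\ge q+\varepsilon_0K/27$.
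\end{proof}

We close with an instance in which the relaxation, the classical rounding and ordinary reweighting all have an error of order $K^2$.

\begin{example}\label{ex.stall}
Let $L=K(K+1)/2$, $N_l=\rho_l=\eta_l=P_l=\gamma_k=1$, and $\sigma_k=\sigma\in(0,1)$. Let the channels $A_l\in\mathbb R^K$ be the unit vectors $(e_i-e_j)/\sqrt2$, $1\le i<j\le K+1$, written in an orthonormal basis of $\mathbf1^\perp\subset\mathbb R^{K+1}$. The matrices $A_lA_l^*$ are linearly independent and add up to $\frac{K+1}2I$. The objective of \eqref{eq.socp} is $2\sum_l\|X_l\|$, and every feasible point satisfies
\[
\sum_l\|X_l\|\ge\Re\tr B\ge K\sigma.
\]
Equality forces $X_l=r_lA_l^*$ with $r_l\ge0$, and $B=\sigma I$. Thus the unique minimizer has $r_l=2\sigma/(K+1)$ for every $l$, and its network power exceeds $K(K+1)/2$. No other rescaling of its blocks preserves $B$. Its block norms are equal, so it is also a fixed point of the unperturbed reweighted $\ell_1$ iteration, for every $p\in(0,1)$ and every common smoothing parameter. On the other hand, any $K$ RRHs with independent channels give $\mathrm{OPT}\le K+O(\sigma^2)$ as $\sigma\to0$. For small $\sigma$, Theorem~\ref{thm.cran} turns this minimizer into a feasible design of power $O(K)$.
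\end{example}

\end{document}
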